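\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{[\![#1]\!]}

\title{How Lazy Can Aggregation Be? Rounds, Bits, and Shared Edges in Federated Inference on Vertically Distributed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vertical federated learning on graphs, each client holds some of the node features and some of the edges. Evaluating a graph neural network layer by layer then costs one communication round per layer. We ask how accurately any protocol can reproduce the centralized output with only $K\le L$ rounds and $b$ bits per node per client. We consider a fixed number of clients, undirected $N$-node graphs with polynomially bounded integer weights, and bias-free ReLU GCN or GCNII models of depth $L$ and width $w$ with nonexpansive layers. Suppose that at most a fraction $\rho$ of each node's edge weight is held by several clients, where $\rho=0$ or $\rho\ge N^{-3}$, and let $\theta=\min\{1,L\rho\}$. For $K^2Lw\log^4N\lesssim b\le\sqrt N$, the minimax root-mean-square error is
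\[
b^{-K/2}+\min\{\theta,\sqrt{\theta/b}\},
\]
up to a $\mathrm{poly}(K,\log N)$ factor in $b$ and an overall factor $O(\sqrt{\log N})$. With disjoint edge sets, every round thus gains a factor of about $\sqrt b$, whatever the depth in this range. Shared edges create an error floor that no number of rounds removes. The lower bounds allow arbitrary messages and unlimited computation.
\end{abstract}

\section{Introduction}
In vertical federated learning (VFL), several clients know different things about the same samples and want the predictions of a model that sees everything. When the samples are the nodes of a graph, the clients may also know different edges.

As an example, take two payment providers that serve the same customers. Each has its own customer attributes and its own record of who pays whom. A fraud detector should follow chains of payments that alternate between the providers. Some pairs of customers appear in both records, and neither provider knows which.

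A graph neural network (GNN) follows such chains one hop per layer, so its direct evaluation synchronizes the clients at every layer. Earlier methods aggregate at all layers~\cite{ni} or only at the last~\cite{zhou}. Zhang, Hong, and Chen~\cite{glasu} interpolate between the two with \emph{lazy aggregation}: their algorithm GLASU aggregates at $K$ of the $L$ layers. They find empirically that a small $K$ approaches centralized accuracy. Their analysis treats $K$ as a choice of architecture, so it leaves open what the skipped rounds must cost and what the best use of $K$ rounds would be.

We answer these questions for full-graph inference with nonexpansive, positively homogeneous layers on undirected weighted graphs. Let $\rho$ bound the fraction of a node's edge weight that is held more than once. Then $\theta=\min\{1,L\rho\}$ bounds the probability that an $L$-step random walk meets a shared edge. For $K\le L$, the best worst-case error is
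\begin{equation}\label{eq:law}
b^{-K/2}+\min\{\theta,\sqrt{\theta/b}\},
\end{equation}
with the factors and the parameter range given in Corollary~\ref{cor}. In this range the budget $b$ already covers a layer-by-layer pass, so the saving is in rounds and not in bits.

The main contributions are as follows.
\begin{enumerate}
\item Algorithm design: We give a protocol that attains~\eqref{eq:law}. The server runs all layers on a sampled graph, and each round corrects all layers at once. An energy argument shows that sampling errors do not accumulate over the nonlinear layers.
\item Lower bound on rounds: We show that the first term is necessary for $K\le L$, even with two clients and disjoint edge sets. The proof is a round-elimination argument in Wasserstein distance.
\item Lower bound for shared edges: We show that the second term is necessary, up to $O(\sqrt{\log N})$, for any number of rounds. In particular, for constant $\rho$ one round is already minimax optimal up to logarithms.
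\end{enumerate}

\section{Problem, Background, and Related Works}

\subsection{Problem Setup}
There are $M\ge2$ clients and a server. The graph has $N$ nodes, edge set $\cE$, and a symmetric nonnegative weight matrix $B$; loops are allowed. Client $m$ holds a feature block $X_m$ and a set $\cE_m$ of edges with their weights, which form a matrix $B_m$. As in~\cite{glasu}, $\cE=\bigcup_m\cE_m$, so an edge counts once however many clients hold it. Write
\[
d_i=\textstyle\sum_jB_{ij},\qquad D=\mathrm{diag}(d_i),\qquad A=D^{-1/2}BD^{-1/2},\qquad P=D^{-1}B.
\]
An edge is \emph{shared} if at least two clients hold it. The \emph{overlap} is at most $\rho\in[0,1]$ if the shared edges at every node $i$ have total weight at most $\rho d_i$.

In one \emph{round}, the server sends messages to the clients, who then reply simultaneously. Messages are self-delimiting, and all parties share random coins. A protocol has \emph{budget} $b$ if, on every input, each client sends and receives at most $Nb$ bits in total. After the last round, the server outputs an estimate $\widehat H$.

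\subsection{Graph Convolutional Network}
Client $m$ computes $Z_m=X_mW_m\in\R^{N\times w}$ with its block of the first weight matrix. With $Z=\sum_mZ_m$, the centralized network is
\begin{equation}\label{eq:net}
H[0]=\phi_0(Z),\qquad H[l+1]=\phi_{l+1}\big((1-\alpha_l)AH[l]+\alpha_lH[0]\big),\quad 0\le l<L.
\end{equation}
The numbers $\alpha_l\in[0,1]$ and the maps $\phi_l$ on $\R^{N\times w}$ are public. GCN~\cite{gcn} has $\alpha_l=0$, $\phi_0=\mathrm{id}$, and $\phi_l(Y)=\mathrm{ReLU}(Y)W[l]$. GCNII~\cite{gcnii}, the main backbone in~\cite{glasu}, has the form~\eqref{eq:net} with $\alpha_l>0$. The \emph{error} of a protocol on an instance is $(\E\norm{\widehat H-H[L]}_F^2)^{1/2}$.

\subsection{Related Works}
\textbf{Federated learning with graphs.} The works~\cite{zhou,ni,glasu} design split models for the vertical setting. Guo et al.~\cite{guo} study communication-efficient training when the nodes are divided among the clients. We know of no published lower bound against all protocols that relates rounds to accuracy in the vertical graph setting.

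\textbf{Sampling and correction.} Our update has the form of the control variate of Chen, Zhu, and Song~\cite{vrgcn}, whose predictions become exact after $L$ epochs, and of the parareal method~\cite{parareal}. For linear systems, refinement with a spectral sparsifier is standard and converges geometrically~\cite{st}. Singular value approximation~\cite{sv} measures error through $I-A^2$ and is preserved under long products of linear operators; we borrow this choice of energy. For nonlinear GNNs, Krishnagopal~\cite{krish} bounds the effect of one sparsification, with a constant that depends on the depth. Our upper bound adds a contraction factor per round that is independent of the depth, and it handles shared edges. Sampling with common random numbers is classical~\cite{broder}.

\textbf{Communication lower bounds.} Our induction on rounds follows the pattern of the pointer-chasing bounds~\cite{nw,yehudayoff}, with unit vectors as pointers. Langberg et al.~\cite{langberg} bound the cost of chained matrix--vector products over $\mathbb F_2$ on a line network. Braverman et al.~\cite{bgmnw} use transportation inequalities in distributed estimation. The hardness of a single intersection problem is well known~\cite{bfs,cr,wz}. We give a short proof of the mean-square version for many intersections that we need, using the two-sided conditioning familiar from direct-sum arguments~\cite{bbcr}.

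\section{Proposed Approach}
The protocol combines a sampled graph, which the server can apply by itself, with a more accurate operator that costs one round to apply. It has one integer parameter $\tau\ge L$.

\subsection{Core Sampling}
Client $m$ groups its non-loop edges into weight classes $[2^a,2^{a+1})$. The \emph{core number} $\kappa_{m,e}$ is the largest $\kappa$ such that $e$ lies in a subgraph of its class in which every node has at least $\kappa$ neighbors. Set $p_{m,e}=\min\{1,\tau/\kappa_{m,e}\}$, and $p_{m,e}=1$ for loops.

In each round, the shared coins give every pair $e$ a fresh uniform number $u_e\in[0,1]$. Client $m$ reports $e\in\cE_m$, with $B_e$ and $p_{m,e}$, if $u_e\le p_{m,e}$.

\subsection{Duplicate Removal}
The \emph{leader} of $e$ is the holder with the largest $p_{m,e}$, with ties broken by index. Let $p_e$ be its probability. Whenever some client reports $e$, so does the leader. The server can therefore form
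\[
\widetilde B_e=B_e\frac{\one[u_e\le p_e]}{p_e},\qquad
S_e=B_e\sum_{\text{other holders }m}\frac{\one[u_e\le p_{m,e}]}{p_{m,e}}.
\]
Both $\widetilde B$ and $B'=\sum_mB_m-S$ have mean $B$. The matrix $B'$ is exact on all edges that are not shared. When $\theta<1/\tau$, shared edges are too rare to be worth estimating, and we set $S=0$ instead.

Let $\widetilde D$ and $D'$ be the diagonal matrices of row sums, and put $\widetilde P=\widetilde D^{-1}\widetilde B$ and $P'=D'^{-1}B'$. The server obtains $P'Y$ once the clients have sent $B_m\one$ and $B_mY$.

\subsection{Layer-Parallel Correction}
For row-wise, positively homogeneous layers, $F[l]=D^{-1/2}H[l]$ obeys~\eqref{eq:net} with $P$ in place of $A$ and $D^{-1/2}Z$ in place of $Z$. Given guesses $\bar F[l]$ for all layers and a rounded copy $\bar Z$ of $Z$, the server computes
\begin{equation}\label{eq:update}
\begin{aligned}
F^k[0]&=\phi_0(D'^{-1/2}\bar Z),\\
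F^k[l+1]&=\phi_{l+1}\Big((1-\alpha_l)\big(\widetilde P(F^k[l]-\bar F[l])+P'\bar F[l]\big)+\alpha_lF^k[0]\Big).
\end{aligned}
\end{equation}
All $L$ products $P'\bar F[l]$ are requested in the same round.

\subsection{Summary}
Algorithm~\ref{alg} lists the steps. All rounding is to multiples of $N^{-6K}$. If the budget is about to be exceeded or an estimated degree is not positive, the protocol aborts with output $0$.

\begin{algorithm}[h]
\caption{Joint inference in $K$ rounds}\label{alg}
\begin{algorithmic}[1]
\STATE Set $F^0[l]=0$ for all $l$.
\FOR{$k=1,\dots,K$}
\STATE \textbf{Server:} round $F^{k-1}$ to $\bar F$ and broadcast it.
\STATE \textbf{Client $m$:} send a fresh sample and $B_m\bar F[l]$ for all $l<L$. If $k=1$, also send $B_m\one$ and the rounded $Z_m$.
\STATE \textbf{Server:} compute $F^k$ by~\eqref{eq:update}.
\ENDFOR
\STATE \textbf{Output:} $D'^{1/2}F^K[L]$, projected onto the unit Frobenius ball.
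\end{algorithmic}
\end{algorithm}

\subsection{Special Cases}
For $K=1$, the protocol is inference on a sampled graph. For $\rho=0$ we have $P'=P$, and~\eqref{eq:update} is the control variate of~\cite{vrgcn} with a different sampling rule.

\subsection{Privacy}
Unlike GLASU, the protocol shows sampled edges to the server and lets it evaluate the layers. We make no privacy claim. The lower bounds below hold in particular for private protocols.

\section{Error Analysis}\label{sec:analysis}
Logarithms are natural, and $C,c>0$ denote constants that depend only on $M$. We use three assumptions.

\textbf{A1}: Each $\phi_l$ acts separately on each row, by a $1$-Lipschitz map that commutes with multiplication by positive scalars. Also, $\norm Z_F\le1$ and $\norm{Z_m}_F\le1$. This covers ReLU layers without bias whose weight matrices have spectral norm at most $1$.

\textbf{A2}: The edge weights are positive integers at most $N^5$, all degrees are positive, and the overlap is at most $\rho$.

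\textbf{A3}: $C_0K^2Lw\log^4N\le b\le\sqrt N$, where $N\ge2$ and $C_0$ is a sufficiently large constant.

Recall that $\theta=\min\{1,L\rho\}$. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:upper}
Under A1--A3, Algorithm~\ref{alg} with $\tau=\lfloor cb/(K\log^3N)\rfloor$ has budget $b$ and error at most
\[
(C/\tau)^{K/2}+C\min\{\theta,\sqrt{\theta/\tau}\}.
\]
\end{theorem}

\begin{theorem}\label{thm:rounds}
Let $1\le K\le L\le N$, $b\ge1$, and $N\ge5000K^3b$. Over the instances satisfying A1--A2 with $\rho=0$, every $K$-round protocol with budget $b$ has worst-case error at least $(540K\sqrt b)^{-K}$.
\end{theorem}

\begin{theorem}\label{thm:overlap}
Let $N$ be sufficiently large, $1\le L\le N$, $N^{-3}\le\rho\le1$, and $\log N\le b\le\sqrt N$. Over the instances satisfying A1--A2, every protocol with budget $b$ and any number of rounds has worst-case error at least
\[
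c\min\{\theta/\sqrt{\log N},\sqrt{\theta/b}\}.
\]
\end{theorem}

Let $\varepsilon^\star$ be the least worst-case error of a $K$-round protocol with budget $b$ over the instances satisfying A1--A2. Taken together, the theorems give~\eqref{eq:law}.

\begin{corollary}\label{cor}
Assume A3, $1\le K\le L$, and either $\rho=0$ or $\rho\ge N^{-3}$. Put $b_+=CK^2b$ and $b_-=cb/(K\log^3N)$. Then
\[
b_+^{-K/2}+c\min\Big\{\frac{\theta}{\sqrt{\log N}},\sqrt{\frac\theta b}\Big\}
\ \le\ \varepsilon^\star\ \le\
b_-^{-K/2}+C\min\Big\{\theta,\sqrt{\frac\theta{b_-}}\Big\}.
\]
\end{corollary}

\begin{remark}
In Corollary~\ref{cor}, fix $K$, let $b$ be a fixed power of $N$, and write $\theta=b^{-a}$. Then
\[
\varepsilon^\star=b^{-\frac12\min\{K,\ \max(1+a,\,2a)\}+o(1)}.
\]
Extra rounds improve the exponent exactly until $K$ reaches $\max(1+a,2a)$. The depth enters only through $\theta$.
\end{remark}

\begin{remark}
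Both lower bounds use two clients and the width-one ReLU GCN with all layer weights equal to $1$. They count only the bits that the clients send. The hard graphs are weighted.
\end{remark}

\begin{remark}
Several experiments in~\cite{glasu} give each client a random $80\%$ of the edges, which makes $\rho$ a constant. For such overlap, Theorems~\ref{thm:upper} and~\ref{thm:overlap} give error $b^{-1/2}$ up to logarithms, with one round or with arbitrarily many. This is a worst-case statement about reproducing a given network. It does not bound the test accuracy of a retrained split model.
\end{remark}

\section{Conclusion}
Under A1--A3, we have determined the error of $K$-round inference on vertically distributed graphs, up to the factors in Corollary~\ref{cor}. Each round gains a factor of about $\sqrt b$ until the error reaches a floor set by the shared edges. Budgets below the cost of one layer-by-layer pass, attention layers, and the round complexity of a whole training run remain open.

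\begin{thebibliography}{99}\small
\bibitem{glasu} X. Zhang, M. Hong, and J. Chen. GLASU: A communication-efficient algorithm for federated learning with vertically distributed graph data. arXiv:2303.09531, 2023.
\bibitem{ni} X. Ni, X. Xu, L. Lyu, C. Meng, and W. Wang. A vertical federated learning framework for graph convolutional network. arXiv:2106.11593, 2021.
\bibitem{zhou} J. Zhou et al. Vertically federated graph neural network for privacy-preserving node classification. arXiv:2005.11903, 2020.
\bibitem{gcn} T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.
\bibitem{gcnii} M. Chen, Z. Wei, Z. Huang, B. Ding, and Y. Li. Simple and deep graph convolutional networks. ICML, 2020.
\bibitem{guo} Z. Guo, W. Wu, C. Chen, L. Zhang, O. Kotevska, and R. Madduri. Provably communication-efficient and privacy-preserving federated graph neural networks. arXiv:2605.26243, 2026.
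\bibitem{vrgcn} J. Chen, J. Zhu, and L. Song. Stochastic training of graph convolutional networks with variance reduction. ICML, 2018.
\bibitem{parareal} J.-L. Lions, Y. Maday, and G. Turinici. R\'esolution d'EDP par un sch\'ema en temps ``parar\'eel''. C. R. Acad. Sci. Paris, 2001.
\bibitem{st} D. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. STOC, 2004.
\bibitem{sv} A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, and S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. arXiv:2301.13541, 2023.
\bibitem{krish} S. Krishnagopal. Spectral graph sparsification preserves representation geometry in graph neural networks. arXiv:2605.01136, 2026.
\bibitem{broder} A. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.
\bibitem{nw} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
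\bibitem{yehudayoff} A. Yehudayoff. Pointer chasing via triangular discrimination. Combin. Probab. Comput., 2020.
\bibitem{langberg} M. Langberg, S. Li, S. V. Mani Jayaraman, and A. Rudra. Topology dependent bounds for FAQs. arXiv:2003.05575, 2020.
\bibitem{bgmnw} M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
\bibitem{bfs} L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. FOCS, 1986.
\bibitem{cr} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. SIAM J. Comput., 2012.
\bibitem{wz} D. Woodruff and Q. Zhang. An optimal lower bound for distinct elements in the message passing model. SODA, 2014.
\bibitem{bbcr} B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. STOC, 2010.
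\bibitem{tropp} J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
\bibitem{ov} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.
\bibitem{agz} G. Anderson, A. Guionnet, and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge, 2010.
\bibitem{villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:analysis}}\label{app}

\subsection{Tools}
\textbf{Bernstein's inequality}~\cite{tropp}. Let $Y_e$ be independent, centered, symmetric $n\times n$ matrices with $\norm{Y_e}_{\rm op}\le a$ and $\norm{\sum_e\E Y_e^2}_{\rm op}\le v$. Then
\[
\Pr\big[\norm{\textstyle\sum_eY_e}_{\rm op}\ge s\big]\le2n\exp\big(-s^2/(2v+2as/3)\big).
\]

\textbf{Transportation inequality.} For $d\ge3$, every probability measure $\mu$ on $SO(d)^n$ satisfies
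\begin{equation}\label{eq:T2}
W_2^2(\mu,\mathrm{Haar})\le\frac8{d-2}\,\mathrm{KL}(\mu\,\|\,\mathrm{Haar}),
\end{equation}
where $W_2$ is the Wasserstein distance for the Frobenius norm. Indeed, this manifold has Ricci curvature $(d-2)/4$~\cite[Appendix F]{agz}. Ricci curvature at least $\lambda>0$ gives $W_2^2\le(2/\lambda)\mathrm{KL}$ for the geodesic distance~\cite{ov}, which dominates the Frobenius distance. Optimal couplings can be chosen measurably in a parameter~\cite[Corollary 5.22]{villani}.

\textbf{Rectangle property.} Suppose that $I_1$ and $I_2$ are independent given $T$. Conditioning further on a function of $(I_1,T)$ keeps them independent and does not change the conditional law of $I_2$.

In the lower bounds, clients $3,\dots,M$ have empty inputs, and the inputs of clients 1 and 2 are random and independent. By averaging we fix the coins. The transcript $\Pi$ of these two clients then determines all other messages and the output. Its entropy is $\mathsf H(\Pi)\le2Nb$. We always take $Z\ge0$, so that ReLU acts as the identity and $H[L]=A^LZ$.

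\subsection{Proof of Theorem~\ref{thm:upper}}
For $g\in\R^{N\times w}$ with rows $g_i$, define
\[
\norm g^2=\sum_id_i|g_i|^2,\qquad
\cV(g)=\sum_{i,j}B_{ij}|g_j-(Pg)_i|^2=\norm g^2-\norm{Pg}^2,
\]
and $\cQ(g)=\cV(g)+\norm g^2/L$. Since $P$ is a self-adjoint contraction for $\norm\cdot$, we have $\cQ(Pg)\le\cQ(g)\le2\norm g^2$. The same objects for $\widetilde B$ are written $\norm\cdot_\sim$, $\widetilde\cV$, and $\widetilde\cQ$. Let $\cV^{\rm sh}$ be the part of the sum $\cV$ over shared edges. Then
\begin{equation}\label{eq:sh}
\cV^{\rm sh}(g)\le\min\{\cV(g),\,4\rho\norm g^2\}.
\end{equation}
Put $\gamma^2=\min\{\theta^2,\theta/\tau\}$. By A3, we have $L,w,\tau\le N$ and $\tau\ge C_1KL\log N$, with $C_1$ as large as we wish.

\subsubsection{Properties of One Sample}
Let $r_e$ be the largest value of $B_e/p_{m,e}$ over the holders with $p_{m,e}<1$. Set $r_e=0$ if there is no such holder.

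\begin{lemma}\label{le:point}
If $i$ is an endpoint of $e$, then $r_e\le2d_i/\tau$, and $r_e|g_i|^2\le4\cQ(g)/\tau$ for all $g$.
\end{lemma}
\begin{proof}
We may assume $r_e=B_e\kappa/\tau$ for a core number $\kappa>\tau\ge L$. Let $\beta>B_e/2$ be the lower end of the weight class of $e$. Node $i$ has $\kappa$ neighbors $j$ with $B_{ij}\ge\beta$ and $d_j\ge\kappa\beta$. In particular $d_i\ge\kappa\beta$, which gives the first claim. Summing $|g_i|^2\le2|g_i-(Pg)_j|^2+2|(Pg)_j|^2$ over these neighbors gives
\[
\kappa\beta|g_i|^2\le2\cV(g)+2\norm{Pg}^2/\kappa\le2\cQ(g).\qedhere
\]
\end{proof}

Let $\Xi$ denote $\widetilde B-B$ or, when $\theta\ge1/\tau$, $B'-B$. Its entries are centered and independent over unordered pairs, and
\begin{equation}\label{eq:xi}
|\Xi_e|\le Mr_e,\qquad \E\,\Xi_e^2\le M^2B_er_e.
\end{equation}
The matrix $B'-B$ vanishes outside the shared edges. When $\theta<1/\tau$, it is deterministic, with entries in $[0,MB_e]$. Lemma~\ref{le:point} and $\rho\le\theta$ give, in both cases,
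\begin{equation}\label{eq:deg}
\E(d'_i/d_i-1)^2\le C\gamma^2.
\end{equation}

\begin{lemma}\label{le:good}
With probability at least $1-N^{-K}$, all $K$ samples are \emph{good} in the following sense:
\begin{enumerate}
\item[(a)] $|\tilde d_i/d_i-1|$ and $|d'_i/d_i-1|$ are at most $1/(4\sqrt L)$ for all $i$;
\item[(b)] $\cQ(g)\le6\widetilde\cQ(g)$ for all $g$;
\item[(c)] each client reports at most $C\tau N\log^2N$ edges.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By~\eqref{eq:xi}, Lemma~\ref{le:point}, and the scalar Bernstein inequality, each bound fails with probability at most $2e^{-c\tau/L}$. When $\theta<1/\tau$, we have $|d_i'/d_i-1|\le M\rho\le M/(L\tau)$ directly.

(b) It suffices to treat $w=1$. On pairs $(g,z)\in\R^{2N}$, consider the positive definite form
\[
\mathcal R(g,z)=\sum_{i,j}B_{ij}(g_j-z_i)^2+(\norm g^2+\norm z^2)/L.
\]
Minimizing the sum over $z$, or over $g$, shows that $\mathcal R\ge\max\{\cQ(g),\cQ(z)\}$. For $e=\{i,j\}$ with $i\ne j$, let $T_e$ be the matrix of the form $(g_j-z_i)^2+(g_i-z_j)^2$ in an $\mathcal R$-orthonormal basis. Then $\sum_eB_eT_e\preceq I$, and Lemma~\ref{le:point} gives $r_eT_e\preceq(32/\tau)I$.

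Apply Bernstein's inequality to $\sum_e(\widetilde B_e-B_e)T_e$, with $a,v\le C/\tau$. The norm of this sum is at most $1/2$, except with probability $4Ne^{-c\tau}$. Taking $z=\widetilde Pg$ then gives
\[
\widetilde\cV(g)+(\norm g^2+\norm{\widetilde Pg}^2)/L\ge\cQ(g)/2.
\]
By (a), the left side is at most $\frac83\widetilde\cQ(g)$.

(c) Within one class, repeatedly delete nodes with at most $\kappa$ neighbors. This removes at most $\kappa N$ edges, including all those of core number at most $\kappa$. Summing over dyadic ranges of $\kappa$ and over the $O(\log N)$ classes gives $\sum_ep_{m,e}\le C\tau N\log^2N$. By Chernoff's bound, twice this number is exceeded with probability at most $e^{-c\tau}$.

A union bound finishes the proof, because $\tau\ge C_1KL\log N$.
\end{proof}

Define $\tilde\zeta(v)_i=\sum_j(\widetilde B-B)_{ij}(v_j-(Pv)_i)$, and define $\zeta'(v)$ likewise from $B'$. Since $\sum_jB_{ij}(v_j-(Pv)_i)=0$,
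\begin{equation}\label{eq:zeta}
(\widetilde P-P)v=\widetilde D^{-1}\tilde\zeta(v),\qquad (P'-P)v=D'^{-1}\zeta'(v).
\end{equation}
We measure these terms in the dual norm $\norm\zeta_*=\max\{\sum_i\langle g_i,\zeta_i\rangle:\cQ(g)\le1\}$.

\begin{lemma}\label{le:noise}
For fixed $v$, we have $\E\norm{\tilde\zeta(v)}_*^2\le C\cV(v)/\tau$. If $\theta\ge1/\tau$, then $\E\norm{\zeta'(v)}_*^2\le C\cV^{\rm sh}(v)/\tau$. Otherwise, $\norm{\zeta'(v)}_*^2\le C\theta^2\cQ(v)$.
\end{lemma}
\begin{proof}
Write $\nabla_{ij}=v_j-(Pv)_i$. In the two random cases, the noise is $\sum_e\Xi_ez_e$, where $z_{\{i,j\}}$ has row $i$ equal to $\nabla_{ij}$, row $j$ equal to $\nabla_{ji}$, and all other rows zero. Lemma~\ref{le:point} gives
\[
r_e\norm{z_e}_*^2\le(8/\tau)(|\nabla_{ij}|^2+|\nabla_{ji}|^2).
\]
The dual norm comes from an inner product, so the second moment of the noise is $\sum_e\E\,\Xi_e^2\,\norm{z_e}_*^2$. Now use~\eqref{eq:xi}.

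In the last case, $\theta=L\rho$. Cauchy--Schwarz and~\eqref{eq:sh} give
\[
\textstyle\sum_i\langle g_i,\zeta'(v)_i\rangle\le2M\rho\norm g\norm v\le2M\theta\sqrt{\cQ(g)\cQ(v)}.\qedhere
\]
\end{proof}

\subsubsection{Stability over All Layers}
Put $\omega_l=\prod_{j=l}^{L-1}(1-\alpha_j)$ and $\omega_L=1$. For a sequence $Y=(Y[0],\dots,Y[L])$, define the seminorm
\[
\tn Y^2=\norm{Y[L]}^2+\sum_{l<L}\omega_l\cQ(Y[l]).
\]
The true trajectory has $\norm{F[l]}\le1$. By A1 and convexity,
\[
\omega_{l+1}\norm{F[l+1]}^2\le\omega_l\big(\norm{F[l]}^2-\cV(F[l])\big)+(\omega_{l+1}-\omega_l)\norm{F[0]}^2.
\]
Summing over $l$ gives $\norm{F[L]}^2+\sum_{l<L}\omega_l\cV(F[l])\le1$. With~\eqref{eq:sh}, we obtain
\begin{equation}\label{eq:energy}
\tn F^2\le2,\qquad \sum_{l<L}\omega_l\cV^{\rm sh}(F[l])\le4\theta.
\end{equation}

\begin{lemma}\label{le:stable}
In round $k$, let $E=F^k-F$, $\bar E=\bar F-F$, and $s_l=\norm{\tilde\zeta(\bar E[l])}_*+\norm{\zeta'(\bar F[l])}_*$. If the sample is good, then
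\[
\tn E^2\le C\Big(\norm{E[0]}^2+\sum_{l<L}\omega_ls_l^2\Big).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:zeta},
\[
\widetilde P(F^k[l]-\bar F[l])+P'\bar F[l]-PF[l]=\widetilde PE[l]+n_l,
\]
where $n_l=D'^{-1}\zeta'(\bar F[l])-\widetilde D^{-1}\tilde\zeta(\bar E[l])$.

Property (a) gives $|\tilde d_i/d'_i-1|\le L^{-1/2}$. Hence, for every $g$,
\[
\cQ(\widetilde DD'^{-1}g)^{1/2}\le\cQ(g)^{1/2}+\sqrt{2/L}\,\norm g\le3\cQ(g)^{1/2}.
\]
With property (b), this gives $\langle g,n_l\rangle_\sim\le8s_l\widetilde\cQ(g)^{1/2}$. Taking $g=n_l$ shows that $\norm{n_l}_\sim^2\le128s_l^2$. Taking $g=\widetilde PE[l]$ then yields
\begin{align*}
\norm{\widetilde PE[l]+n_l}_\sim^2
&\le\norm{E[l]}_\sim^2-\widetilde\cV(E[l])+16s_l\widetilde\cQ(E[l])^{1/2}+128s_l^2\\
&\le(1+1/L)\norm{E[l]}_\sim^2-\tfrac12\widetilde\cQ(E[l])+256s_l^2.
\end{align*}
The layer maps act row by row, so they are nonexpansive for $\norm\cdot_\sim$. With $a_l=\omega_l\norm{E[l]}_\sim^2$, convexity gives
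\[
a_{l+1}+\tfrac12\omega_l\widetilde\cQ(E[l])\le(1+1/L)a_l+256\,\omega_ls_l^2+(\omega_{l+1}-\omega_l)\norm{E[0]}_\sim^2.
\]
Let $\Sigma=\norm{E[0]}_\sim^2+256\sum_l\omega_ls_l^2$. Dropping the second term on the left and iterating gives $\max_la_l\le(1+1/L)^L\Sigma\le3\Sigma$. Summing the inequalities then gives $a_L+\frac12\sum_l\omega_l\widetilde\cQ(E[l])\le4\Sigma$. Properties (a) and (b) turn this into the claim.
\end{proof}

\subsubsection{Proof of the Main Result}
We first check that the protocol does not abort while the samples are good. The estimated degrees are then at least $3/4$. The matrix $\widetilde P$ is stochastic, and $P'$ has absolute row sums at most $N^{O(1)}$. By~\eqref{eq:update}, all entries of $F^k$ are therefore at most $N^{O(k)}$ in absolute value. Each transmitted matrix entry takes $O(K\log N)$ bits, and each reported edge takes $O(\log N)$ bits. The total per client and node is $O(K^2Lw\log N+K\tau\log^3N)$, which is at most $b$.

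Let $x_k$ be the expectation of $\tn{F^k-F}^2$ restricted to the event that the first $k$ samples are good. By~\eqref{eq:energy}, $x_0\le2$. Rounding changes $F^{k-1}$ by at most $N^{-K/2}$ in $\tn\cdot$, and $Z$ by at most $N^{-K/2}$ in Frobenius norm.

Condition on the first $k-1$ samples. Then $\bar F$ is fixed. Lemma~\ref{le:noise}, the identity $\bar F=F+\bar E$, and~\eqref{eq:energy} give, in both cases for $\theta$,
\[
\E\sum_{l<L}\omega_ls_l^2\le C\big(\tn{\bar E}^2/\tau+\gamma^2\big).
\]
Also $\norm{E[0]}\le\norm{(DD'^{-1})^{1/2}\bar Z-Z}_F$. By~\eqref{eq:deg}, its second moment restricted to a good sample is at most $C(\gamma^2+N^{-K})$. Lemma~\ref{le:stable} now gives
\[
x_k\le(C/\tau)\,x_{k-1}+C(\gamma^2+N^{-K}).
\]
Since $C/\tau\le1/2$ and $\tau\le N$, it follows that $x_K\le(C/\tau)^K+C\gamma^2$, after enlarging $C$.

Before projection, the output differs from $H[L]$ by
\[
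D'^{1/2}(F^K[L]-F[L])+\big((D'D^{-1})^{1/2}-I\big)H[L].
\]
Restricted to good samples, this has second moment at most $C(x_K+\gamma^2)$, by (a) and~\eqref{eq:deg}. Projection does not increase the error, and it ensures that $\norm{\widehat H-H[L]}_F\le2$ always. Bad samples thus contribute at most $4N^{-K}$ to the mean square error. \qed

\subsection{Proof of Theorem~\ref{thm:rounds}}
From now on, $\norm\cdot$ is the Euclidean norm and $\norm\cdot_{L^2}$ is its root mean square.

\subsubsection{Chasing a Vector through Rotations}
Let $d\ge4$, and let $\nu$ be the uniform measure on $(\mathbb S^{d-1})^n\subset\R^{nd}$. Draw independently $x_0\sim\nu$ and Haar elements $U_1,\dots,U_K$ of $SO(d)^n$, viewed as block-diagonal matrices. Put $x_t=U_tx_{t-1}$. Client 1 holds $x_0$ and the $U_t$ with $t$ even. Client 2 holds the $U_t$ with $t$ odd.

\begin{lemma}\label{le:chain}
The output $\hat x$ of any deterministic $K$-round protocol satisfies
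\[
\norm{\hat x-x_K}_{L^2}\ge\sqrt n-4\sqrt{K\,\mathsf H(\Pi)}/d.
\]
\end{lemma}
\begin{proof}
Let $T_t$ consist of the messages of the first $t$ rounds together with $x_0,\dots,x_{t-1}$. Define
\[
a_t^2=\E\,W_2^2\big(\mathrm{law}(x_t\mid T_t),\nu\big),
\]
so that $a_0=0$.

Fix $t<K$. Let $I_1$ be the input containing $U_t$, or $x_0$ if $t=0$. Let $I_2$ be the other input, which contains $U=U_{t+1}$. Let $T'$ be $T_t$ together with the next message of the owner of $I_2$. Then $x_t$ is a function of $(I_1,T_t)$, and $T_{t+1}$ adds to $T'$ a function of $(I_1,T')$. By the rectangle property and induction, the inputs are independent given $T_t$ and given $T'$. Moreover, $x_t$ has the same law given $T'$ as given $T_t$.

Given $T'$, couple $x_t$ optimally with $y\sim\nu$, and couple $U$ optimally with a Haar element $V$. Do this so that $(I_1,y)$ and $(I_2,V)$ are conditionally independent. Given $(T',I_1,y)$, the matrix $V$ is still Haar. Hence $Vy$ has law $\nu$ and is independent of $T_{t+1}$. Since $U$ is an isometry and $\E[yy^\top\mid T',U,V]=I/d$,
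\begin{align*}
a_{t+1}\le\norm{Ux_t-Vy}_{L^2}&\le\norm{x_t-y}_{L^2}+\norm{(U-V)y}_{L^2}\\
&=a_t+\big(\E\norm{U-V}_F^2/d\big)^{1/2}.
\end{align*}
By~\eqref{eq:T2}, the last term is at most $4\sqrt{\mathsf I(U_{t+1};T')}/d$, where $\mathsf I$ is mutual information.

The variable $T'$ is a function of $(\Pi,x_0,U_1,\dots,U_t)$. By independence of the rotations,
\[
\mathsf I(U_{t+1};T')\le\mathsf I(U_{t+1};\Pi\mid x_0,U_1,\dots,U_t).
\]
By the chain rule, the right sides sum to at most $\mathsf H(\Pi)$. Cauchy--Schwarz gives $a_K\le4\sqrt{K\mathsf H(\Pi)}/d$.

Finally, couple $x_K$ optimally with $y\sim\nu$, given $T_K$. The vector $y$ is centered and independent of $\hat x$, so $\norm{\hat x-y}_{L^2}\ge\sqrt n$. The triangle inequality finishes the proof.
\end{proof}

\subsubsection{Embedding the Rotations in a Graph}
Set
\[
d=\lceil32K\sqrt b\rceil^2,\quad n=\Big\lfloor\frac N{2(K+1)d}\Big\rfloor,\quad s=200dLK,\quad R=s\sqrt d,\quad q=\frac{2RL}K.
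\]
The hypothesis gives $n\ge1$, and so $N\le8Knd$. Since $\mathsf H(\Pi)\le2Nb$, Lemma~\ref{le:chain} gives
\begin{equation}\label{eq:half}
\norm{\hat x-x_K}_{L^2}\ge\sqrt n\,\big(1-16K\sqrt{b/d}\big)\ge\sqrt n/2.
\end{equation}

Obtain $G_t$ by rounding the entries of $sU_t$ toward zero to even integers. Then $\norm{G_t/s-U_t}_{\rm op}\le2d/s\le1/(100L)$. The row and column sums of the entrywise absolute value $|G_t|$ are even and at most the even number $R$. The row deficits and the column deficits have the same total. Hence there is a nonnegative integer matrix $\Lambda_t$ such that all row and column sums of $|G_t|+2\Lambda_t$ equal $R$.

The nodes are $(t,i,\pm)$ for $0\le t\le K$ and $i\le nd$. Any remaining nodes are isolated, with a unit loop. Let superscripts $\pm$ denote positive and negative parts. The owner of $U_t$ joins $(t,i,\sigma)$ to $(t-1,j,\sigma')$ with weight $(G_t^++\Lambda_t)_{ij}$ if $\sigma=\sigma'$, and with weight $(G_t^-+\Lambda_t)_{ij}$ otherwise. Client 1 holds all loops. They have weight $q+R$ on levels $0$ and $K$, and weight $q$ on the other levels.

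Every node $(t,i,\pm)$ now has degree $\Delta=q+2R$. The edge sets are disjoint, and all weights are at most $600d^{3/2}L^2\le N^5$. Client 1 sets $Z(0,i,\pm)=(x_0)_i^\pm/\sqrt n$ and $Z=0$ elsewhere, so $\norm Z=1$.

Define $(Jf)(t,i)=f(t,i,+)-f(t,i,-)$. Then $JA=\widehat AJ$, where $\Delta\widehat A$ is block tridiagonal. Its off-diagonal blocks are $G_t$ and $G_t^\top$, and its diagonal blocks are $qI$ or $(q+R)I$.

Expand block $(K,0)$ of $\widehat A^L$ over lazy walks from $0$ to $K$. Each walk contributes a positive coefficient times a product of at most $L$ factors $G_t/s$ or $G_t^\top/s$. With exact rotations, backtracking cancels and the product is $U_K\cdots U_1$. Rounding changes it by at most $e^{1/100}-1<0.011$ in operator norm.

Let $\lambda$ be the sum of the coefficients. Counting only walks that never move backward, and using $\binom LK\ge(L/K)^K$,
\[
\lambda\ge\binom LK\frac{q^{L-K}s^K}{\Delta^L}\ge\Big(\frac L{L+K}\Big)^L(2\sqrt d)^{-K}\ge(2e\sqrt d)^{-K}.
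\]
Level $K$ of $(\sqrt n/\lambda)JH[L]$ is within $0.011\sqrt n$ of $x_K$. Also $\norm J_{\rm op}=\sqrt2$. A protocol with worst-case error $\varepsilon$ therefore yields $\hat x$ with
\[
\norm{\hat x-x_K}_{L^2}\le\sqrt n\,(\sqrt2\,\varepsilon/\lambda+0.011).
\]
By~\eqref{eq:half} and $\sqrt d\le33K\sqrt b$, we conclude that $\varepsilon\ge\lambda/3\ge(540K\sqrt b)^{-K}$. \qed

\subsection{Proof of Theorem~\ref{thm:overlap}}
Set
\[
n=\lfloor N/6\rfloor,\qquad p=\tfrac14\max\{\theta,(\log N)/b\},\qquad h=\lceil2000b/p\rceil,\qquad t=p^2h.
\]
Then $p\le1/4$ and $t\ge500\log N$. For large $N$, we also have $h\le n$ and $N\le7n$.

Fix an $h$-regular bipartite graph of \emph{candidate pairs} between $n$ sources and $n$ targets. For each pair $e$, client 1 holds a bit $X_e$ and client 2 holds a bit $Y_e$. All bits are independent Bernoulli$(p)$. For each of the $2n$ nodes, put
\[
y_i=\sum_{e\ni i}X_eY_e-t.
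\]
These variables are centered, and $\E\norm y^2\le2nt$.

\subsubsection{Intersection Counts Stay Uncertain}
\begin{lemma}\label{le:var}
For every deterministic protocol with $\mathsf H(\Pi)\le2Nb$,
\[
\sum_{\text{targets }i}\E\,\mathrm{Var}(y_i\mid\Pi)\ge nt/128.
\]
\end{lemma}
\begin{proof}
Order the pairs, and define
\[
\pi_e=\E[X_e\mid\Pi,X_{<e}],\qquad \xi_e=X_e-\pi_e,\qquad \eta_e=Y_e-\E[Y_e\mid\Pi,Y_{>e}].
\]
Let $a_e=\E[\xi_e^2\mid\Pi]$ and $a'_e=\E[\eta_e^2\mid\Pi]$. Given $\Pi$, the vectors $X$ and $Y$ are independent. The products $\xi_e\eta_e$ are therefore centered and orthogonal, with second moments $a_ea'_e$.

We have $\E[X_f\xi_e\mid\Pi]=0$ for $f<e$, and $\E[Y_f\eta_e\mid\Pi]=0$ for $f>e$. It follows that $\E[y_i\xi_e\eta_e\mid\Pi]=a_ea_e'$ whenever $e\ni i$. Bessel's inequality gives
\[
\mathrm{Var}(y_i\mid\Pi)\ge\sum_{e\ni i}a_ea'_e.
\]

Let $k_e=\E[\mathrm{kl}(\pi_e\|p)\mid\Pi]$, where $\mathrm{kl}$ is the binary relative entropy. By the chain rule, $\sum_e\E k_e=\mathsf I(X;\Pi)\le2Nb$. If $|\pi-p|>p/2$, then $\mathrm{kl}(\pi\|p)\ge p/12$. So $k_e\le p/24$ implies that $\pi_e\in[p/2,3p/2]$ with conditional probability at least $1/2$. In that case,
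\[
a_e=\E[\pi_e(1-\pi_e)\mid\Pi]\ge p/8.
\]
The same argument applies to $a'_e$. By Markov's inequality, the expected number of pairs with $\min\{a_e,a_e'\}<p/8$ is at most $96Nb/p\le nh/2$. Thus $\sum_e\E\,a_ea'_e\ge nhp^2/128$.
\end{proof}

\subsubsection{Reading the Counts from the Network}
Put $R=\lceil2ph\rceil$ and $q=\lceil4000RLp/\theta\rceil$. Then $1000RL\le q\le N^5$, because $4p\ge\theta$ and $L/\theta\le N^3$. Call the inputs \emph{typical} if all degrees of $X$ and of $Y$ are at most $R$, and $y_i\le t$ for all $i$. By Chernoff's bound, this fails with probability at most $6ne^{-t/3}\le N^{-100}$.

Client 1 chooses a nonnegative integer $n\times n$ matrix $\Lambda_1$ so that all row and column sums of $X+\Lambda_1$ equal $R$. If some degree of $X$ exceeds $R$, it takes $\Lambda_1=0$. Client 2 chooses $\Lambda_2$ from $Y$ in the same way.

Take three copies of the sources and targets, indexed by $a\in\mathbb Z_3$. Within each copy, client 1 holds the unit-weight edges of $X$, and client 2 holds those of $Y$. Client $m$ also joins the sources of copy $a$ to the targets of copy $a+m$, with weights $\Lambda_m$. Client 1 holds a loop of weight $q$ at every node, including any unused ones. It sets $Z=(3n)^{-1/2}$ on the sources and $Z=0$ elsewhere.

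Only the edges with $X_e=Y_e=1$ are shared. For typical inputs, their weight at a node is at most $2t\le pR\le\theta q/L\le\rho q$. So A1--A2 hold.

Assume that the inputs are typical. By symmetry among the copies, we may work with one copy, whose source--target weights are $\max(X,Y)+\Lambda_1+\Lambda_2$. Let $\cL$ be its Laplacian, so $\norm\cL_{\rm op}\le4R$. Put $\bar u=2R-t$ and $\Delta=q+\bar u$. Then $d_i=\Delta-y_i\ge q$, and
\[
A=I-\Theta\cL\Theta/\Delta,\qquad \Theta=(\Delta D^{-1})^{1/2},\qquad |\Theta_{ii}-1|\le|y_i|/q,\qquad \Theta_{ii}\le2.
\]

Let $\sigma$ be $+1$ on the sources and $-1$ on the targets, and let $v_0$ be the indicator of the sources. Define
\[
g_l=(1-2\bar u/\Delta)^l,\qquad v_{l+1}=v_l-g_l\bar u\,\sigma/\Delta.
\]
Each $v_l$ has entries in $[0,1]$ and is constant on each side. Its source value exceeds its target value by $g_l$. Hence $\cL v_l=g_l\,\sigma\odot(\bar u\one-y)$, where $\odot$ is the entrywise product. This gives
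\[
Av_l-v_{l+1}=(g_l\,\sigma\odot y+z_l)/\Delta,\qquad z_l=(I-\Theta)\cL v_l+\Theta\cL(I-\Theta)v_l.
\]
The entries of $\cL v_l$ are at most $2R$ in absolute value, so $\norm{z_l}\le10R\norm y/q$. For $l\le L$, both $\norm{A^l-I}_{\rm op}$ and $1-g_l$ are at most $4RL/q$. Telescoping now yields
\[
A^Lv_0-v_L=\sum_{l<L}A^{L-1-l}(Av_l-v_{l+1})=\frac L\Delta(\sigma\odot y+z),
\]
where $\norm z\le18RL\norm y/q\le0.018\norm y$.

The vector $v_L$ is public, and $H[L]$ equals $A^Lv_0/\sqrt{3n}$ on each copy. From one copy of $\widehat H$, the server forms
\[
\hat y=(\Delta/L)\,\sigma\odot(\sqrt{3n}\,\widehat H-v_L)
\]
and clips its entries to $[-N,N]$. Atypical inputs contribute at most $4N^3\cdot N^{-100}\le1$ to its mean square error. If the protocol has worst-case error $\varepsilon$, then Lemma~\ref{le:var} gives
\[
\sqrt{nt/128}\le\norm{\hat y-y}_{L^2}\le(\Delta/L)\sqrt{3n}\,\varepsilon+0.018\sqrt{2nt}+1.
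\]
Hence $\varepsilon\ge cL\sqrt t/\Delta$. Finally, $\Delta\le2q\le CtL/\theta$ and $t\le C\max\{\theta b,\log N\}$, so
\[
\varepsilon\ge c\,\theta/\sqrt t\ge c\min\{\sqrt{\theta/b},\ \theta/\sqrt{\log N}\}.
\]
This proves Theorem~\ref{thm:overlap}. \qed

\end{document}
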